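\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ops}{\textnormal{ops}}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Tight Gradient Complexity of Error Halving in Large Diagonally Dominant Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms that tolerate unbounded delays are usually analyzed in the $\infty$-norm, for box-constrained objectives whose Hessians are diagonally dominant with margin $\mu$ and have diagonal entries at most $L$. With $\kappa=L/\mu$ and $n$ variables, known guarantees halve the error after order $\kappa$ gradient evaluations (gradient descent, and the generalized momentum algorithm of Pond, Zhao, and Hale) or order $\sqrt\kappa\log n$ evaluations (Nesterov's method). We show that the optimal number is $\Theta(\min\{\kappa,\sqrt{\kappa\log n}\})$ when $\kappa\ge10$ and $n$ exceeds a fixed polynomial in $\kappa$. Under the same conditions, halving the error in all but a fraction $\delta\in[1/n,10^{-3}]$ of the coordinates takes $\Theta(\min\{\kappa,\sqrt{\kappa\log(1/\delta)}\})$ evaluations. The new upper bound is attained by undamped momentum with a speed limit on each coordinate. If processors wait for their neighbors, this method runs under arbitrary finite delays with one partial derivative per update. The lower bound holds for all randomized algorithms, even if communication is free and each evaluation is replaced by $n$ simultaneous queries for derivatives of any order.
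\end{abstract}

\section{Introduction}
In the totally asynchronous model of parallel computation~\cite{BT}, no bound is placed on the time between a processor's updates or on the time that a message spends in transit. Convergence proofs in this model typically rest on contraction in the $\infty$-norm, which for optimization comes from diagonal dominance of the Hessian. That norm is also a natural measure of success, because it bounds the error of every processor.

Pond, Zhao, and Hale~\cite{PZH} recently analyzed a totally asynchronous generalized momentum (GM) algorithm for such problems, and they counted the computations and communications that suffice to reach a given accuracy. Let $\kappa$ be the ratio of the largest diagonal entry of the Hessian to the margin of dominance. For every admissible choice of parameters, their count is at least of order $\kappa$ for each halving of the error, as it is for gradient descent (GD). Nesterov's method~\cite{Nesterov} halves the Euclidean error in $O(\sqrt\kappa)$ steps, but converting this guarantee to the $\infty$-norm in $n$ variables gives $O(\sqrt\kappa\log n)$ steps.

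In this work we determine how far the count in~\cite{PZH} can be lowered. For large $n$, the optimal number of gradient evaluations for one halving is of order $\min\{\kappa,\sqrt{\kappa\log n}\}$. Thus neither known guarantee is optimal in general, and $\sqrt\kappa$ is unattainable. For example, if $\log n=\sqrt\kappa$, then both known guarantees are of order $\kappa$, while the optimum is of order $\kappa^{3/4}$. The algorithm that attains the new bound is a small modification of GM, in which the momentum is not damped and no coordinate may move by more than a fixed amount per step.

\subsection{Summary of Main Contributions}
For box-constrained problems with diagonally dominant Hessians, we provide the following.
\begin{itemize}
\item A speed-limited momentum (SLM) method whose coordinate errors have a Gaussian tail. It halves a given bound on the $\infty$-norm error with $\lceil24\sqrt{\kappa\ln(en)}\rceil$ gradient evaluations (Theorem~\ref{th:tail}).
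\item An implementation, in which processors wait for their neighbors, that keeps this rate per operation cycle under arbitrary finite delays (Algorithm~\ref{alg} and Theorem~\ref{th:async}).
\item An explicit lower bound, depending on the dimension, for all randomized algorithms that query a local oracle (Theorem~\ref{th:lower} and Corollary~\ref{cor:exact}).
\item Matching upper and lower bounds for halving the error in all coordinates, or in all but a fraction $\delta\le10^{-3}$ of them, when $\kappa\ge10$ and $n$ exceeds a fixed polynomial in $\kappa$ (Theorem~\ref{th:tight}).
\end{itemize}

\subsection{Related Work}
The algorithm in~\cite{PZH} generalizes totally asynchronous versions of GD~\cite{BT}, the heavy ball method~\cite{HB}, and Nesterov's method~\cite{NAG}. For linear systems, the parameters for which~\cite{CFS} proves asynchronous convergence exclude the optimal synchronous ones. Work in~\cite{Wu} finds the optimal dependence of two specific methods on the growth of delays. None of these papers gives a lower bound for all algorithms.

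For unconstrained \emph{quadratic} objectives, an $O(\sqrt{\kappa\log n})$ upper bound follows from the classical approximation of powers by Chebyshev polynomials~\cite{Carne,SV}. That argument relies on linearity. We know of no earlier bound better than $O(\min\{\kappa,\sqrt\kappa\log n\})$ for general objectives or in the presence of constraints.

The steps of SLM are chosen by optimistic online gradient descent~\cite{RS}. The idea of letting an online learner choose bounded steps is from~\cite{CMO}, where it is used to find stationary points of non-convex functions. Our analysis uses truncation in the manner of De Giorgi and Stampacchia~\cite{Stampacchia}, with an inequality of the kind that defines nonlinear Dirichlet forms~\cite{CG}. Its main new step is to lower the truncation level at exactly the speed limit. A discrete relative is the fact that steepest descent on $L^\natural$-convex functions reduces the $\infty$-norm distance to the solution at a fixed speed~\cite{KS}, although each step there solves a submodular minimization problem.

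The Euclidean lower bounds in~\cite{NY,DT} handle general algorithms by rotating a hard function, and rotations destroy diagonal dominance. The non-Euclidean bounds in~\cite{DG} concern other function classes and the error in objective value. The $\infty$-norm bound in~\cite{GG} concerns non-symmetric operators and methods that obey a span condition. Our construction combines three known ideas: a chain that is revealed one link per round~\cite{NY,DT}, its concealment by randomization~\cite{Nem94,WS,DG}, and geometrically varying weights, which are extremal for the speed of random walks~\cite{Virag}. With equal weights it shows that the rate of Drori and Taylor~\cite{DT} is already forced by diagonally dominant functions.

\section{Preliminaries and Problem Statements}
This section fixes notation and assumptions, recalls the guarantee for GM, and poses three problems.

\subsection{Notation}
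We write $\Pi_I$ for the projection onto a closed convex set $I$, and $\nabla_if=\partial f/\partial x_i$. The positive part $y_+=\max\{y,0\}$ is taken entrywise for vectors. Processors are indexed by $\V=\{1,\dots,n\}$ and communicate over an undirected graph, in which $\V_i$ is the set of neighbors of $i$. Processor $i$ updates the scalar $x_i$, and $\nabla_if$ depends only on $x_i$ and on $x_j$ for $j\in\V_i$.

\subsection{The Generalized Momentum Algorithm}
We minimize $f:\R^n\to\R$ over a set $\X$ under the assumptions of~\cite{PZH}.

\begin{assumption}\label{as:X}
We have $\X=\X_1\times\dots\times\X_n$, where each $\X_i$ is a nonempty compact interval of length at most $D$, and $D>0$.
\end{assumption}

\begin{assumption}\label{as:H}
The function $f$ is twice continuously differentiable, and there are $0<\mu\le L$ such that its Hessian $H$ satisfies
\[
\mu+\sum_{j\ne i}|H_{ij}(x)|\le H_{ii}(x)\le L
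\]
for all $x\in\X$ and $i\in\V$.
\end{assumption}

Set $\kappa=L/\mu$. On $\X$, the absolute row sums of $H$ are at most $2L$ and its eigenvalues lie in $[\mu,2L]$. Hence $f$ has a unique minimizer $x^\star$ over $\X$, and $\nabla f$ is $2L$-Lipschitz on $\X$ in both the $2$-norm and the $\infty$-norm.

The GM update~\cite{Cyrus} is
\begin{equation}\label{eq:GM}
y(t+1)=\Pi_\X\big[y(t)+\beta p(t)-\gamma\nabla f\big(y(t)+\lambda p(t)\big)\big],
\end{equation}
where $p(t)=y(t)-y(t-1)$. It is shown in~\cite{PZH} that a totally asynchronous form of~\eqref{eq:GM} has error at most $D\alpha^{\ops(k)}$ at time $k$, where $\ops(k)$ counts the operation cycles defined in Section~\ref{sec:async}. If $L$ is the largest value of the $H_{ii}$, then all parameters admitted there give $\alpha\ge1-\gamma\mu>1-1/\kappa$. The resulting count of computations per processor for accuracy $\epsilon$ is therefore at least $(\kappa-1)\ln(D/\epsilon)$.

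\subsection{Problem Statements}
\begin{problem}\label{p1}
Construct a momentum method that halves the $\infty$-norm error with $O(\sqrt{\kappa\log n})$ gradient evaluations.
\end{problem}
\begin{problem}\label{p2}
Obtain the same rate per operation cycle without any bound on delays.
\end{problem}
\begin{problem}\label{p3}
Determine, up to constant factors, how many gradient evaluations any algorithm needs in order to halve the error on large problems.
\end{problem}

\section{The Speed-Limited Momentum Method}
This section defines the algorithm, first synchronously and then with delays.

\subsection{The Synchronous Method}
An \emph{epoch} of SLM has a length $T\ge1$, a speed limit $c>0$, and an initial point $x(0)\in\X$. Let $\gamma=1/(4L)$, $b(0)=0$, and $G(t)=\nabla f(x(t))$. For $t=1,\dots,T$ and $i\in\V$, set
\begin{align}
I_i(t)&=[-c,c]\cap\big(\X_i-x_i(t-1)\big),\notag\\
v_i(t)&=\Pi_{I_i(t)}\big[b_i(t-1)-\gamma G_i(t-1)\big],\label{eq:v}\\
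x_i(t)&=x_i(t-1)+v_i(t),\notag\\
b_i(t)&=\Pi_{I_i(t)}\big[b_i(t-1)-\gamma G_i(t)\big].\label{eq:b}
\end{align}
Here $v$ is the step and $b$ is the momentum. Computing $x(T)$ takes the $T$ gradients $G(0),\dots,G(T-1)$, all at points of $\X$. If the projections are removed, then for $t\ge2$ the points $y(t+1)=x(t)-\gamma G(t)$ obey the unconstrained form of~\eqref{eq:GM} with $\lambda=\beta=1$.

\subsection{Execution Without Delay Bounds}\label{sec:async}
We use the following model of timing. As in~\cite{PZH}, messages on a link do not overtake one another.

\begin{assumption}\label{as:TA}
Every processor is activated infinitely often. Every message arrives after a finite delay, and the messages on each link arrive in order.
\end{assumption}

An \emph{operation cycle} is complete once every processor has been activated during the cycle and everything that it had sent by the end of that activation has arrived. We write $\ops(k)$ for the number of cycles completed by time $k$. For an algorithm that sends at every activation, this is the definition in~\cite{PZH}.

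Algorithm~\ref{alg} runs consecutive epochs and halves the speed limit after each. It starts at the center of $\X$, whose entries are known to the processors that need them. Delays are handled by a standard local synchronizer~\cite{Awerbuch}. Unlike in~\cite{PZH}, a processor that lacks a neighbor's value stays idle. This waiting has no cost in operation cycles, because a cycle also waits for the slowest processor.

\begin{algorithm}[t]
\caption{SLM without delay bounds, at processor $i$}\label{alg}
\begin{algorithmic}[1]
\State $t\gets0$, $x(0)\gets$ center of $\X$, $\hat x_i\gets x_i(0)$
\For{each activation at which $x_j(t)$ is known for all $j\in\V_i$}
\State $G\gets\nabla_if(x(t))$
\If{$T$ divides $t$}
\State $b\gets0$, $c\gets2^{-t/T}D/(2T)$
\Else
\State $b\gets\Pi_I[b-\gamma G]$
\EndIf
\State $I\gets[-c,c]\cap(\X_i-x_i(t))$
\State $x_i(t+1)\gets x_i(t)+\Pi_I[b-\gamma G]$
\State Send $x_i(t+1)$ to all $j\in\V_i$ and set $t\gets t+1$
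\State If $T$ divides $t$, set the output $\hat x_i\gets x_i(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
This section solves Problems~\ref{p1} and~\ref{p2}. Consider an epoch with $\|x(0)-x^\star\|_\infty\le cT$. Fix a level $\theta\ge0$, let $\theta_t=\theta+c(T-t)$, and define
\begin{align*}
a_i(t)&=x_i^\star+\Pi_{[-\theta_t,\theta_t]}\big[x_i(t)-x_i^\star\big],\\
w(t)&=x(t)-a(t),\qquad E(t)=f(x(t))-f(a(t)).
\end{align*}
Thus $w(t)$ is the part of the error that sticks out of a shrinking cube around $x^\star$, and $E(t)$ is the cost of that part. Note that $a(t)\in\X$, $w(0)=0$, and $E(0)=0$. The faces of the cube move at the speed limit, so a coordinate that falls outside never gets back in. The first lemma shows that only such coordinates need to be charged for the growth of $E$.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:X}--\ref{as:H} hold and let $1\le t\le T$. If $u\in\R^n$ satisfies $|u_i|\le\min\{c,|w_i(t-1)|\}$ for all $i$, then
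\begin{multline*}
E(t)-E(t-1)\le\langle G(t),w(t)-w(t-1)-u\rangle\\
+\langle G(t-1),u\rangle+2L\|u\|_2^2.
\end{multline*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

For a suitable $u$, the contribution of one coordinate is essentially its regret relative to moving toward $x_i^\star$ at full speed. The updates~\eqref{eq:v}--\eqref{eq:b} keep this regret at $O(Lc^2)$, however long the epoch is.

\begin{lemma}\label{lem:level}
Let Assumptions~\ref{as:X}--\ref{as:H} hold and let $\|x(0)-x^\star\|_\infty\le cT$. Then the errors $e_i=|x_i(T)-x_i^\star|$ satisfy, for every $\theta\ge0$,
\[
\theta\sum_{i\in\V}(e_i-\theta)_+\le33\kappa c^2\,\big|\{i:e_i>\theta\}\big|.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:level}.\end{proof}

This is a differential inequality in $\theta$, and integrating it gives a Gaussian tail.

\begin{theorem}\label{th:tail}
Let Assumptions~\ref{as:X}--\ref{as:H} hold, let $R>0$ satisfy $\|x(0)-x^\star\|_\infty\le R$, and run an epoch of SLM with $c=R/T$. For every $\delta\in(0,1]$, fewer than $\delta n$ coordinates satisfy
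\[
|x_i(T)-x_i^\star|>\frac{12R}{T}\sqrt{\kappa\ln(e/\delta)}.
\]
In particular, $\|x(T)-x^\star\|_\infty\le12R\sqrt{\kappa\ln(en)}/T$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:tail}.\end{proof}

The next theorem has the same form as the guarantee in~\cite{PZH}, with $\sqrt{\kappa\log n}$ in place of $\kappa$.

\begin{theorem}\label{th:async}
Let Assumptions~\ref{as:X}--\ref{as:TA} hold and run Algorithm~\ref{alg} with $T=\lceil24\sqrt{\kappa\ln(en)}\rceil$. At every time $k$,
\[
\|\hat x-x^\star\|_\infty\le D\alpha^{\ops(k)},\qquad\alpha=2^{-1/T}.
\]
For $0<\epsilon\le D/2$, processor $i$ attains $|\hat x_i-x_i^\star|\le\epsilon$ after evaluating at most $\rho=T\log_2(D/\epsilon)$ partial derivatives and sending at most $\rho|\V_i|$ scalars.
\end{theorem}
\begin{proof}See Appendix~\ref{app:tail}.\end{proof}

\section{Operation Complexity}
This section solves Problem~\ref{p3}. We take $\X=[-1,1]^n$, so that the center has error at most $1$, and we let the communication graph be complete.

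\begin{definition}\label{def:alg}
An oracle is \emph{local} if its answer at $x$ is the same for any two functions that agree near $x$. A \emph{$(T,Q)$-algorithm} is a randomized procedure that knows $n$, $\mu$, and $L$, makes $T$ rounds of queries to a local oracle, and then returns a point $\hat x$. Each round consists of at most $Q$ points of $\R^n$, which may depend on all answers from earlier rounds. We assume that the answers include the gradient.
\end{definition}

The oracle may also return the value of $f$ and all of its derivatives that exist. A method that evaluates $T$ gradients is a $(T,1)$-algorithm. Assumption~\ref{as:TA} permits the schedule in which all processors are activated together once per cycle. Under that schedule, $T$ cycles of any distributed algorithm with at most $s$ evaluations per update form an $(sT,n)$-algorithm. Algorithm~\ref{alg} has $s=1$, and the algorithm in~\cite{PZH} has $s=2$.

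Let $\mathcal F$ be the set of functions that satisfy Assumption~\ref{as:H} on all of $\R^n$, have an $L$-Lipschitz gradient in the $2$-norm, and have their unconstrained minimizer in $\X$. Our lower bound holds even for this smaller class.

\begin{theorem}\label{th:lower}
Let $0\le T\le M$ and $Q\ge1$ be integers, and let $g\ge1$ and $q\in(0,1)$ satisfy
\[
\eta:=(1-q)(1-q/g)-1/\kappa>0.
\]
Suppose that $N:=\lfloor ng^{-M}/(2M+2)\rfloor$ satisfies
\begin{equation}\label{eq:N}
N\ge M+2048\,\eta^{-4}\ln\big(20Q(M+1)^2\big).
\end{equation}
Then for every $(T,Q)$-algorithm there is an $f\in\mathcal F$ such that, with probability at least $9/10$, at least $(M-T+1)N/3$ coordinates satisfy $|\hat x_i-x_i^\star|\ge q^M$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:chain} and~\ref{app:lower}.\end{proof}

The hard function is a chain of $M+1$ blocks of variables with hidden signs, and each round reveals one block. From one block to the next, the magnitude of the solution is multiplied by $q$ and the number of variables is divided by $g$. A small block pulls only weakly on the larger block before it. A larger $g$ therefore permits a larger $q$, at the price of a larger dimension.

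\begin{definition}
Let $K(n,\kappa,\delta,Q)$ be the least $T$ for which some $(T,Q)$-algorithm has the following property. For every $f$ satisfying Assumption~\ref{as:H}, with probability at least $1/2$, fewer than $\delta n$ coordinates satisfy $|\hat x_i-x_i^\star|>1/2$.
\end{definition}

The choice $\delta=1/n$ asks for the $\infty$-norm error to be halved. Theorems~\ref{th:tail} and~\ref{th:lower} together give our main result.

\begin{theorem}\label{th:tight}
There is an absolute constant $n_0$ with the following property. If $\kappa\ge10$, $n\ge\max\{n_0,\kappa^{12}\}$, $1\le Q\le n$, and $1/n\le\delta\le10^{-3}$, then
\[
\frac{\Phi}{32}\le K(n,\kappa,\delta,Q)\le26\,\Phi,
\]
where $\Phi=\min\{\kappa,\sqrt{\kappa\ln(1/\delta)}\}$. The upper bound is attained, deterministically and with $Q=1$, by the better of SLM and projected GD.
\end{theorem}
\begin{proof}See Appendix~\ref{app:tight}.\end{proof}

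Under these conditions, any guarantee of the form $D\alpha^{\ops(k)}$ for an algorithm with $s$ evaluations per update must satisfy
\[
s\left\lceil\frac{\ln4}{\ln(1/\alpha)}\right\rceil\ge\frac1{32}\min\{\kappa,\sqrt{\kappa\ln n}\}.
\]
Among such guarantees with bounded $s$, Theorem~\ref{th:async} is therefore of optimal order when $\ln n\le\kappa$. When $\ln n\ge\kappa$, the order $\kappa$ obtained in~\cite{PZH} cannot be improved.

Theorem~\ref{th:lower} loses no constant factor in the exponent at either end of the range of $g$.

\begin{corollary}\label{cor:exact}
Fix $\kappa>1$. Let $\epsilon(n,T)$ be the infimum of the $\infty$-norm errors that a $(T,n)$-algorithm can guarantee on $\mathcal F$ with probability at least $1/2$.
\begin{enumerate}
\item Let $T\to\infty$ with $n\ge T^3$ and $n^{1/T}\to g\in[1,\infty)$. Then $\liminf\epsilon(n,T)^{1/T}\ge q_g$, where $q_g\in(0,1)$ solves
\[
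(1-q_g)(1-q_g/g)=1/\kappa.
\]
\item If $g=1$ in part 1, then $\epsilon(n,T)^{1/T}\to1-1/\sqrt\kappa$, which is the rate of the triple momentum method.
\item If $T$ is fixed and $n\to\infty$, then $\epsilon(n,T)\to(1-1/\kappa)^T$, which is the error bound of GD.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\section{Conclusion}
We showed that halving the $\infty$-norm error of a large diagonally dominant problem takes $\Theta(\min\{\kappa,\sqrt{\kappa\log n}\})$ gradient evaluations, and that a speed limit lets momentum attain the second term without delay bounds. Two questions remain open. Our tight bounds concern one halving and linear rates with a dimension-free prefactor. They do not settle the joint dependence on $n$ and $\epsilon$, and for very small $\epsilon$ Nesterov's bound $O(\sqrt\kappa\log(nD/\epsilon))$ is better than repeated halving. Also, our lower bound counts rounds of queries, so it does not determine the total number of partial derivatives needed when processors may skip rounds.

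\appendix

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
We first record the form in which diagonal dominance is used. Suppose that $y,y+d\in\X$, $\|d\|_\infty\le h$, and $d_i=h$. Then $(Hd)_i\ge h(H_{ii}-\sum_{j\ne i}|H_{ij}|)\ge\mu h$ on $\X$, and integration gives
\begin{equation}\label{eq:sat}
\nabla_if(y+d)\ge\nabla_if(y)+\mu h.
\end{equation}

If $x_i(t-1)-x_i^\star>\theta_{t-1}$, then $x_i(t)-x_i^\star>\theta_t$, because $|v_i(t)|\le c$. The same holds on the negative side, so each $w_i$ takes at most one sign during the epoch. The assumptions and the algorithm are invariant under reflection of a coordinate. We may therefore assume, here and in Appendix~\ref{app:level}, that $w(t)\ge0$ for all $t$. Then $w_i(t)=(x_i(t)-x_i^\star-\theta_t)_+$, and $\Delta(t):=w(t)-w(t-1)$ satisfies
\begin{equation}\label{eq:Delta}
0\le\Delta_i(t)\le c+v_i(t),
\end{equation}
with equality on the right if $w_i(t-1)>0$.

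Let $d=a(t-1)-a(t)$. The map $(h,e)\mapsto\max\{-h,\min\{h,e\}\}$ is $1$-Lipschitz in the $\infty$-norm, so $\|d\|_\infty\le c$. Moreover, $d_i=c$ whenever $w_i(t-1)>0$. Put $u^+=u_+$ and $u^-=(-u)_+$, and define
\begin{gather*}
p=w(t-1)-u^-,\qquad y=a(t-1)+p,\\
z=y-d+u^+.
\end{gather*}
The vectors $p$ and $u^+$ are nonnegative, and they vanish wherever $d_i\ne c$. Entrywise, $y=x(t-1)-u^-$ lies between $a(t-1)$ and $x(t-1)$, the point $y-d=a(t)+p$ lies between $a(t)$ and $x(t)$, and $z$ lies between $y-d$ and $y$. Hence all three points are in $\X$.

We now bound four differences. Since $x(t)-z=\Delta(t)-u$, convexity gives
\begin{equation}\label{eq:s1}
f(x(t))-f(z)\le\langle G(t),\Delta(t)-u\rangle.
\end{equation}
By~\eqref{eq:sat}, $\langle\nabla f(y-d),u^+\rangle\le\langle\nabla f(y),u^+\rangle$. Since $\nabla f$ is $2L$-Lipschitz, it follows that
\begin{multline}\label{eq:s2}
f(z)-f(y-d)\le\langle\nabla f(y),u^+\rangle+L\|u^+\|_2^2\\
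\le\langle G(t-1),u^+\rangle+2L\|u^-\|_2\|u^+\|_2+L\|u^+\|_2^2.
\end{multline}
For $s\in[0,1]$, \eqref{eq:sat} also gives
\[
\langle\nabla f(a(t)+sp),p\rangle\le\langle\nabla f(a(t-1)+sp),p\rangle,
\]
and integrating over $s$ yields
\begin{equation}\label{eq:s3}
f(y-d)-f(a(t))-f(y)+f(a(t-1))\le0.
\end{equation}
Finally, the Lipschitz property gives
\begin{equation}\label{eq:s4}
f(y)-f(x(t-1))\le-\langle G(t-1),u^-\rangle+L\|u^-\|_2^2.
\end{equation}
The left sides of~\eqref{eq:s1}--\eqref{eq:s4} sum to $E(t)-E(t-1)$. The lemma follows because $(\|u^+\|_2+\|u^-\|_2)^2\le2\|u\|_2^2$.

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}
We have $|G_i(t)-G_i(t-1)|\le2Lc$. Projections are nonexpansive, so~\eqref{eq:v}--\eqref{eq:b} give $|v_i(t)-b_i(t)|\le2\gamma Lc=c/2$. Call step $t$ \emph{late} for coordinate $i$ if $w_i(t-1)\ge c/2$, and \emph{early} otherwise. By~\eqref{eq:Delta}, the early steps precede the late ones.

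Apply Lemma~\ref{lem:step} with $u_i=v_i(t)-b_i(t)$ at late steps and $u_i=0$ at early steps. Summing over $t$ gives $E(T)\le\sum_i\sum_tr_i(t)$, where $r_i(t)=G_i(t)\Delta_i(t)$ at early steps. At late steps, equality in~\eqref{eq:Delta} and $2L=1/(2\gamma)$ give
\[
r_i(t)=G_i(t)\big(c+b_i(t)\big)+G_i(t-1)u_i+\frac{u_i^2}{2\gamma}.
\]
If $w_i(T)=0$, then every $r_i(t)$ is zero. Now fix $i$ with $w_i(T)>0$.

\emph{Late steps.} If $p=\Pi_I[b-\gamma G]$ and $y\in I$, then $(b-\gamma G-p)(y-p)\le0$, which is equivalent to
\[
2\gamma G(p-y)\le(y-b)^2-(y-p)^2-(p-b)^2.
\]
At a late step, $x_i(t-1)-c>x_i^\star+\theta_t\ge x_i^\star$, so $-c\in I_i(t)$. Apply the last display to~\eqref{eq:b} with $y=-c$ and to~\eqref{eq:v} with $y=b_i(t)$. Writing $b=b_i(t-1)$ and $b'=b_i(t)$, we obtain
\begin{align*}
2\gamma G_i(t)(c+b')&\le(c+b)^2-(c+b')^2-(b'-b)^2,\\
2\gamma G_i(t-1)u_i&\le(b'-b)^2-u_i^2.
\end{align*}
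Thus $2\gamma r_i(t)\le(c+b)^2-(c+b')^2$. These bounds telescope, and $|b|\le c$. The late steps therefore contribute at most $4c^2/(2\gamma)=8Lc^2$.

\emph{Early steps.} If $\Delta_i(t)>0$, then $v_i(t)>-c$ by~\eqref{eq:Delta}, and $x_i(t)>x_i^\star$. Hence $v_i(t)$ is not the left endpoint of $I_i(t)$, and~\eqref{eq:v} implies
\[
b_i(t-1)-\gamma G_i(t-1)\ge v_i(t)>-c.
\]
It follows that $G_i(t-1)\le8Lc$ and $G_i(t)\le10Lc$. The increments $\Delta_i(t)$ at early steps sum to at most $c/2+2c$, so these steps contribute at most $25Lc^2$. Altogether,
\begin{equation}\label{eq:Eup}
E(T)\le33Lc^2\,|\{i:w_i(T)>0\}|.
\end{equation}

If $w_i(T)>0$, then $x_i^\star$ is not the right endpoint of $\X_i$, so $\nabla_if(x^\star)\ge0$ by optimality. Applying~\eqref{eq:sat} with $y=x^\star$, $d=a(T)-x^\star$, and $h=\theta$ gives $\nabla_if(a(T))\ge\mu\theta$. By convexity,
\[
E(T)\ge\langle\nabla f(a(T)),w(T)\rangle\ge\mu\theta\sum_iw_i(T).
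\]
Since $w_i(T)=(e_i-\theta)_+$, this and~\eqref{eq:Eup} prove the lemma.

\subsection{Proofs of Theorems~\ref{th:tail} and~\ref{th:async}}\label{app:tail}
Let $s=c\sqrt{33\kappa}$ and $\varphi(\theta)=\sum_i(e_i-\theta)_+$. The function $\varphi$ is continuous and piecewise linear, with right derivative $-|\{i:e_i>\theta\}|$. Lemma~\ref{lem:level} states that $\theta\varphi(\theta)\le-s^2\varphi'(\theta)$. Hence $\varphi(s)\le sn$, and $\varphi(\theta)\exp(\theta^2/(2s^2))$ is nonincreasing. At $\bar\theta=s\sqrt{1+2\ln(1/\delta)}$ we obtain $\varphi(\bar\theta)\le s\delta n$. Every coordinate with $e_i>\bar\theta+s$ contributes more than $s$ to $\varphi(\bar\theta)$, so there are fewer than $\delta n$ of them. Finally,
\[
\bar\theta+s\le2s\sqrt{1+\ln(1/\delta)}\le12c\sqrt{\kappa\ln(e/\delta)}.
\]
This proves Theorem~\ref{th:tail}, whose last claim is the case $\delta=1/n$.

Whatever the delays, Algorithm~\ref{alg} computes the iterates of consecutive synchronous epochs. By Theorem~\ref{th:tail} and induction, $\|x(jT)-x^\star\|_\infty\le2^{-j}D/2$ for all $j\ge0$. We claim that after $m$ cycles every $x_i(m)$ has been computed and is known to all processors in $\V_i$. This holds for $m=0$. If it holds for $m$, then processor $i$ computes and sends $x_i(m+1)$ no later than its first activation in the next cycle, and those messages arrive by the end of that cycle. The claim follows.

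At time $k$, each processor has thus completed at least $\lfloor\ops(k)/T\rfloor$ epochs, so its error is at most $2^{-\ops(k)/T}D$. Accuracy $\epsilon$ takes at most $\lceil\log_2(D/(2\epsilon))\rceil\le\log_2(D/\epsilon)$ epochs, each with $T$ evaluations and $T|\V_i|$ messages. This proves Theorem~\ref{th:async}.

\subsection{A Technical Lemma}\label{app:chain}
This subsection builds the chain behind Theorem~\ref{th:lower}, with one variable per block. Its notation is independent of that of the preceding appendices. Let $\zeta=(1-q)(1-q/g)$. Let $N_0,\dots,N_M>0$ satisfy $N_j\ge gN_{j+1}$, let $A_j=A_0q^j$ with $A_0>0$, and let $C_j=(1-q)A_j$. On $U=\prod_{j=0}^M[0,A_j]$ define
\[
P(u)=\sum_{j=0}^MN_j\Big[\frac{u_j^2}{2}+C_j(u_{j-1}-C_{j-1}-u_j)_+\Big],
\]
where $u_{-1}-C_{-1}$ stands for the constant $A_0$. We call the terms with positive parts \emph{hinges}. For $m\in\R^{M+1}$ let
\begin{equation}\label{eq:Psi}
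\Psi(m)=\max_{u\in U}\Big\{\sum_{j=0}^MN_jm_ju_j-P(u)\Big\}.
\end{equation}
Since $P$ is strongly convex, the maximizer $u(m)$ is unique. The function $\Psi$ is convex and continuously differentiable, with $\partial_j\Psi=N_ju_j(m)$.

\begin{lemma}\label{lem:chain}
The maximizer has the following properties.
\begin{enumerate}
\item $\|u(m)-u(m')\|_\infty\le\|m-m'\|_\infty$ for all $m,m'$.
\item If $m_j\le0$ for all $j\ge k$, where $k\ge0$, then $u_j(m)=0$ for all $j>k$.
\item If $m_j\ge(1-\zeta)A_j$ for all $j$, then $u(m)=A$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $u=u(m)$, $u'=u(m')$, $h=\|m-m'\|_\infty$, and $p_j=(u_j-u_j'-h)_+$, with $p_{-1}=0$. Replace $u$ by $u-p$ and $u'$ by $u'+p$. Both points remain in $U$. The number $p_{j-1}-p_j$ lies between $0$ and $(u_{j-1}-u_j)-(u'_{j-1}-u'_j)$. The two new arguments of hinge $j$ therefore lie between the two old ones and have the same sum. By convexity, the sum of the two values of that hinge does not increase. The remaining terms of the two objectives in~\eqref{eq:Psi} change in total by
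\[
\sum_jN_jp_j\big(u_j-u_j'-p_j-m_j+m_j'\big),
\]
which is nonnegative because $u_j-u_j'-p_j=h$ whenever $p_j>0$. Uniqueness of the maximizers forces $p=0$. Exchanging $m$ and $m'$ completes the proof of part 1.

2) Let $u=u(m)$. Replace $u_k$ by $\tilde u_k=\min\{u_k,C_k\}$ and replace $u_j$ by $0$ for all $j>k$. All hinges with $j>k$ then vanish. Hinge $k$ increases by at most $N_kC_k(u_k-\tilde u_k)$, and $N_ku_k^2/2$ decreases by at least this amount. No other quadratic term increases, and the linear term in~\eqref{eq:Psi} does not decrease. The new point is thus a maximizer, and it equals $u$.

3) Let $F_j=\zeta\sum_{l=j}^MN_lA_l$. Then
\[
0\le F_j\le\frac{\zeta N_jA_j}{1-q/g}=N_jC_j.
\]
For $u\in U$ put $p=A-u\ge0$ and $p_{-1}=0$. The argument of hinge $j$ is $p_j-p_{j-1}$. Hence the hinges vanish at $A$, and at $u$ they sum to at least $\sum_jF_j(p_j-p_{j-1})=\zeta\sum_jN_jA_jp_j$. Using $u_j^2/2\ge A_j^2/2-A_jp_j$, we find
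\[
P(u)-P(A)\ge-(1-\zeta)\sum_jN_jA_jp_j\ge-\sum_jN_jm_jp_j.
\]
This says that $A$ is the maximizer.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
\emph{Construction.} By scaling $f$ we may take $L=1$ and $\mu=1/\kappa$, so that $\zeta=\mu+\eta<1$. Set
\[
\nu=\frac\eta4,\qquad B=1-\mu-2\nu,\qquad r=\frac{B}{1-\nu},
\]
and note that $0<B\le r\le1$. Let $A_j=q^j/r$, $N_M=N$, and $N_j=\lceil gN_{j+1}\rceil$. By induction and~\eqref{eq:N},
\[
N_j\le g^{M-j}(N+M-j)\le2g^MN\le n/(M+1).
\]
We can therefore fix disjoint sets $S_0,\dots,S_M\subset\V$ with $|S_j|=N_j$.

Let $\xi$ be a random vector with a smooth density supported in $\prod_j[\nu A_j,2\nu A_j]$, and put $\bar\Psi(m)=\mathbb E\,\Psi(m-\xi)$ and $\bar u(m)=\mathbb E\,u(m-\xi)$. The function $\bar\Psi$ is smooth and convex, $\partial_j\bar\Psi=N_j\bar u_j$, and $0\le\bar u_j\le A_j$. Part 1 of Lemma~\ref{lem:chain} gives $\sum_l|\partial_l\bar u_j|\le1$.

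Let $\chi$ be the odd function with $\chi(y)=y$ on $[0,1]$ and $\chi(y)=1+\nu^{-1}\sin(\nu(y-1))$ for $y>1$. It is twice continuously differentiable, with $|\chi|\le2/\nu$, $|\chi'|\le1$, and $|\chi''|\le\nu$. For signs $\sigma_i\in\{-1,1\}$ define
\begin{align*}
m_j(x)&=\frac{A_j}{N_j}\sum_{i\in S_j}\sigma_i\chi(x_i/A_j),\\
f(x)&=\frac{1-\nu}{2}\|x\|_2^2-B\bar\Psi(m(x)).
\end{align*}

\emph{Membership in $\mathcal F$.} For $i\in S_j$,
\begin{equation}\label{eq:grad}
\nabla_if(x)=(1-\nu)x_i-B\sigma_i\chi'(x_i/A_j)\,\bar u_j(m(x)).
\end{equation}
For $i$ outside the blocks, the second term is absent. Differentiating again gives $H=\Lambda-BW$, where $\Lambda$ is diagonal with entries in $[1-2\nu,1]$, and
\[
W_{ii'}=\sigma_i\sigma_{i'}\chi'(x_i/A_j)\chi'(x_{i'}/A_l)\,\frac{\partial_l\bar u_j}{N_l}
\]
for $i\in S_j$ and $i'\in S_l$. The other entries of $W$ are zero. We have $W=J^\top\nabla^2\bar\Psi\,J\succeq0$, where $J$ is the Jacobian of $m$, so $H\preceq I$. The absolute row sums of $W$ are at most $1$, so
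\[
H_{ii}-\sum_{i'\ne i}|H_{ii'}|\ge1-2\nu-B=\mu.
\]
Let $x_i^\star=\sigma_iq^j=\sigma_irA_j$ for $i\in S_j$, and let $x_i^\star=0$ outside the blocks. Then
\[
m_j(x^\star)-\xi_j\ge(r-2\nu)A_j\ge(1-\zeta)A_j.
\]
Part 3 of Lemma~\ref{lem:chain} gives $\bar u(m(x^\star))=A$, and~\eqref{eq:grad} gives $\nabla f(x^\star)=0$. Hence $x^\star\in\X$ is the minimizer and $f\in\mathcal F$.

\emph{Each round reveals one block.} Define $f_k$ in the same way as $f$, but with $m_j(x)$ replaced by $0$ for all $j>k$. It depends only on the signs in $S_0,\dots,S_k$. By part 2 of Lemma~\ref{lem:chain}, $\partial_j\bar\Psi=0$ for all $j>k$ on the convex set where $m_l<\nu A_l$ for all $l\ge k$. Therefore $f=f_k$ on the open set
\[
O_k=\{x:m_l(x)<\nu A_l\text{ for all }l\ge k\}.
\]

Draw the signs independently and uniformly. Consider a modified run of the algorithm in which round $t$ is answered with $f_{t-1}$ in place of $f$. A query $x$ in round $t$ of this run is independent of the signs in $S_l$ for $l\ge t-1$. For each such $l$, Hoeffding's inequality and $|\chi|\le2/\nu$ give
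\[
\Pr\big[m_l(x)\ge\nu A_l\big]\le e^{-N_l\nu^4/8}\le e^{-N\eta^4/2048}.
\]
There are at most $Q(M+1)^2$ pairs of a query and a block. By~\eqref{eq:N}, with probability at least $19/20$ all queries in each round $t$ lie in $O_{t-1}$. On this event the modified run coincides with the true run, because the oracle is local.

The output $\hat x$ of the modified run is independent of the signs in $S=S_T\cup\dots\cup S_M$. Given $\hat x$, the events $\sigma_i\hat x_i\le0$ for $i\in S$ are independent, each has probability at least $1/2$, and each implies $|\hat x_i-x_i^\star|\ge q^M$. By Hoeffding's inequality, at least $|S|/3$ of them occur, except with probability at most $e^{-|S|/18}\le1/20$. Since $|S|\ge(M-T+1)N$, the conclusion of the theorem holds with probability at least $9/10$ for random signs. It therefore does so for some fixed choice of signs.

\subsection{Proof of Theorem~\ref{th:tight}}\label{app:tight}
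The hypotheses imply $\Phi\ge8$ and $\ln(e/\delta)\le1.15\ln(1/\delta)$. By Theorem~\ref{th:tail} with $x(0)=0$ and $R=1$, SLM succeeds with
\[
\big\lceil24\sqrt{\kappa\ln(e/\delta)}\big\rceil\le26\sqrt{\kappa\ln(1/\delta)}
\]
gradients. The absolute row sums of $I-H/L$ are at most $1-1/\kappa$, and $\Pi_\X$ is nonexpansive in the $\infty$-norm. Thus projected GD with step $1/L$, started at $0$, has error at most $(1-1/\kappa)^T$. It succeeds with $\lceil\kappa\ln2\rceil\le\kappa$ gradients. This proves the upper bound.

For the lower bound, apply Theorem~\ref{th:lower} with
\begin{gather*}
M=\lfloor\Phi/8\rfloor-1,\qquad T=\lfloor M/2\rfloor,\\
q=1-\frac1{2M+2},\qquad g=\delta^{-1/(2M+2)}.
\end{gather*}
Bernoulli's inequality gives $q^M>1/2$. Since $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$, we have
\[
(1-q)\Big(1-\frac qg\Big)\ge\min\Big\{\frac1{4(M+1)},\frac{\ln(1/\delta)}{8(M+1)^2}\Big\}\ge\frac2\kappa,
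\]
so $\eta\ge1/\kappa$. Next, $g^{-M}\ge\sqrt\delta\ge n^{-1/2}$ and $2M+2\le\kappa\le n^{1/12}$, so $N\ge\lfloor n^{5/12}\rfloor$. The right side of~\eqref{eq:N} is at most $n^{1/12}+2048\,n^{1/3}\ln(20n^2)$. Hence~\eqref{eq:N} holds when $n$ exceeds an absolute constant $n_0$.

For every $(T,Q)$-algorithm there is thus an $f$ for which, with probability at least $9/10$, the number of coordinates with error above $1/2$ is at least
\[
\frac{(M-T+1)N}{3}\ge\frac{(M+1)N}{6}\ge\frac{n\sqrt\delta}{24}\ge\delta n.
\]
It follows that $K\ge T+1\ge(M+1)/2\ge\Phi/32$.

\subsection{Proof of Corollary~\ref{cor:exact}}\label{app:exact}
Whenever Theorem~\ref{th:lower} applies with $M=T$ and $Q=n$, it gives $\epsilon(n,T)\ge q^T$.

For part 1, fix $q\in(0,q_g)$, so that $(1-q)(1-q/g)>1/\kappa$. If $g>1$, apply the theorem with some $g'\in(1,g)$ for which this inequality still holds. Then $N$ grows exponentially in $T$, while the right side of~\eqref{eq:N} is $O(T)$. If $g=1$, then $N\ge\lfloor n^{2/3}/4\rfloor$, while the right side of~\eqref{eq:N} is $O(n^{1/3})$. In both cases~\eqref{eq:N} holds for large $T$, and we let $q$ increase to $q_g$.

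For part 2, note that $q_1=1-1/\sqrt\kappa$. On $\mu$-strongly convex functions with $L$-Lipschitz gradient, the triple momentum method~\cite{TM} satisfies
\[
\|x(T)-x^\star\|_2\le\sqrt\kappa\,q_1^T\,\|x(0)-x^\star\|_2,
\]
as recalled in~\cite[Sec.~1]{DT}. Hence $\epsilon(n,T)\le\sqrt{\kappa n}\,q_1^T$, which matches part 1 when $n^{1/T}\to1$.

For part 3, the upper bound is the bound for GD in Appendix~\ref{app:tight}. Given $q\in(0,1-1/\kappa)$, choose $g$ so large that $\eta>0$. Then~\eqref{eq:N} holds for all large $n$, and we let $q$ increase to $1-1/\kappa$.

\end{document}
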